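# Multiplicative Weights with Late Starts Attains the Best Local Cost Exponent for Random Regular DCOPs

Claude

*Autonomous unpublished manuscript*

### Abstract

We determine the cost exponent that local algorithms can reach on random distributed constraint optimization problems. The network is a random $\Delta$-regular graph on $n\to\infty$ agents with $\Delta\ge3$ fixed, the domain size $d$ is large, and the costs are independent and uniform on $[0,1]$. The expected optimal cost per agent is $d^{-2/\Delta+o(1)}$. We prove that every distributed algorithm using $\log_{\Delta-1}n-\omega(1)$ rounds pays at least $d^{-1/(\Delta-1)-o(1)}$, even with unlimited messages and computation. We also prove that a distributed multiplicative weights method attains this exponent in $d^{O(\Delta)}$ rounds, independently of $n$. The method uses exponential updates and random initial weights, and its agents start at different times according to a common random schedule. In comparison, DSA and MGM pay at least $d^{-1/\Delta-o(1)}$ when run for $d^{o(1)}$ rounds.

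## Introduction

In the *distributed constraint optimization problem* (DCOP for short), agents on a network choose values so as to minimize a sum of pairwise costs. Large instances are handled by incomplete algorithms, including the local search algorithms DSA (Zhang et al. 2005) and MGM (Maheswaran, Pearce, and Tambe 2004) and the inference algorithm Max-Sum (Farinelli et al. 2008). Hatano and Yoshida (2015) proposed DMW-Game, in which each agent maintains a distribution over its domain by the multiplicative weights method. It outperformed the earlier algorithms in their experiments on sparse networks with uniformly random costs. This leaves two questions. What is gained by using distributions in place of values? How much better could any distributed algorithm do?

In this paper, we answer these questions at the level of exponents, for random regular networks of every degree $\Delta\ge3$ with large domains. Table 1 summarizes the results.

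Table 1: Expected cost per agent on a random $\Delta$-regular graph with independent uniform costs, as $n\to\infty$ and then $d\to\infty$.

| Algorithm | Rounds | Cost | Source |
|---|---|---|---|
| DSA, MGM | $d^{o(1)}$ | $\ge d^{-1/\Delta-o(1)}$ | Theorem 10 |
| DMW-Late | $d^{O(\Delta)}$ | $O((\ln d/d)^{1/(\Delta-1)})$ | Corollary 7 |
| Any algorithm | $\log_{\Delta-1}n-\omega(1)$ | $\ge d^{-1/(\Delta-1)-o(1)}$ | Corollary 9 |
| Optimum | unrestricted | $d^{-2/\Delta+o(1)}$ | Theorem 11 |

The exponents have a common explanation. An agent with $d$ values can make $h$ random costs simultaneously as small as about $d^{-1/h}$. The optimum spreads the constraints evenly, so $h=\Delta/2$, whereas a best response faces $h=\Delta$ constraints. A neighbor that announces the uniform distribution imposes almost no constraint, and this makes $h=\Delta-1$ possible.

Our first result concerns a variant of DMW-Game called DMW-Late. An agent announces the uniform distribution until its starting time, and from then on it never stops updating. We prove that, on any bounded-degree instance with few near-ties, this process essentially meets the worst-case guarantee of greedy assignment in the starting order. The proof does not need convergence to an equilibrium, which can take exponential time in potential games (Anagnostides et al. 2026). It does need most agents to be nearly pure at most times. Asymptotic results of this kind are due to Kleinberg, Piliouras, and Tardos (2009) and Panageas, Piliouras, and Wang (2019). Our quantitative lemma combines the zero-trace observation of Eshel and Akin (1983) and of Kleinberg et al. with the monotone quadratic forms of Wojtkowski (2001). The empirical benefit of greedy initialization in DCOP was observed by van Leeuwen and Pawełczak (2018).

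Our second result shows that the exponent $1/(\Delta-1)$ cannot be improved until the number of rounds is nearly the diameter. We use the overlap gap method of Gamarnik and Sudan (2017), in the form developed for independent sets by Rahman and Virág (2017) and Wein (2022). Their sharp thresholds are asymptotic in the degree, as are those for Boolean constraint problems (Jones et al. 2023; Chen, Huang, and Marwaha 2023). Ours holds at each fixed degree and is asymptotic in $d$ instead. For Gaussian submatrices, constant-factor gaps between local search, greedy search, and the optimum are known (Gamarnik and Li 2018), and greedy search is optimal among online algorithms (Bhamidi, Gamarnik, and Gong 2025). Here the gaps are polynomial in $d$.

Two limitations should be noted. We prove no cost guarantee for DMW-Game with a simultaneous start. Also, our bound for DSA and MGM is informative only for fewer rounds than DMW-Late uses.

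## Preliminaries

We write $[d]=\{1,\dots,d\}$ and $L=\ln d$, where $d\ge2$. The uniform distribution on $[d]$ is denoted by $u$. For a matrix, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\dagger$ denotes the pseudoinverse. In statements about random instances, constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $\Delta$.

### Distributed Constraint Optimization Problems

An instance consists of a graph $G$ with $n$ agents and $m$ edges, and a table $f_{ij}:[d]^2\to[0,1]$ for each edge, where $f_{ji}(b,a)=f_{ij}(a,b)$. The cost of $x\in[d]^n$ is $f(x)=\sum_{ij\in E}f_{ij}(x_i,x_j)$. We extend $f_{ij}$ bilinearly to distributions. The neighbors of $i$ form the set $N(i)$. A *best response* of $i$ to $x$ minimizes $\sum_{j\in N(i)}f_{ij}(a,x_j)$ over $a$.

In a *random instance* on $G$, all table entries are independent and uniform on $[0,1]$. Expectations are over the tables and the randomness of the algorithm, with $G$ fixed.

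In an *$r$-round algorithm*, the output of agent $i$ is any measurable function of $G$, of random bits that may be shared, and of the tables at agents within distance $r$ of $i$.

### Random Networks and Random Costs

We call $G$ *$(\kappa,\epsilon)$-expanding* if, for every set $W$ of at most $\epsilon n$ agents, at least $\kappa|W|$ edges have an endpoint in $W$.

**Theorem 1 (Hoory, Linial, and Wigderson 2006, Section 4.6; Bollobás and Fernandez de la Vega 1982).** *For every $\Delta\ge3$ and $\delta>0$ there is $\epsilon>0$ such that, with probability tending to one, a random $\Delta$-regular graph is $(\Delta-1-\delta,\epsilon)$-expanding and has diameter $\log_{\Delta-1}n+O(\log\log n)$.*

Let $\sigma_0=0$ and $\sigma_h=h((h+2)L/d)^{1/h}$ for $h\ge1$.

**Lemma 2.** *Fix an agent $i$ and a set $J$ of $h$ of its neighbors in a random instance. With probability at least $1-d^{-2}$, every $y\in[d]^J$ satisfies $\min_a\sum_{j\in J}f_{ij}(a,y_j)\le\sigma_h$.*

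*Proof.* We may assume $h\ge1$ and $\sigma_h<h$. For fixed $y$, each value $a$ independently has all $h$ costs at most $\sigma_h/h$ with probability $(h+2)L/d$. Hence no value does with probability at most $d^{-h-2}$. Take a union bound over $y$. □

## DMW-Late: A Method with Late Starts

Algorithm 1 describes the method. Apart from the late starts, it differs from DMW-Game in using the exponential form of the update (see Arora, Hazan, and Kale 2012), perturbing the initial weights, and rounding the final distributions.

---

**Algorithm 1** DMW-Late

**Input:** An instance of maximum degree at most $\Delta$, a ranking $\rho:[n]\to[k]$, and an integer $R$.
**Output:** An assignment $x$.

1. Set $\eta=1/(16k\Delta d)$. Each agent $i$ draws a standard Gaussian vector $g_i\in\mathbb R^d$ and sets its *scores* to $z_i=g_i$. All agents are asleep.
2. For each *phase* $s=1,\dots,k$, wake the agents of rank $s$, draw a common length $\ell_s$ uniformly from $\{R,\dots,2R-1\}$, and repeat the following $\ell_s$ times.
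   - Each agent $i$ sends $p_i$ to its neighbors, where $p_{i,a}\propto e^{\eta z_{i,a}}$ if $i$ is awake and $p_i=u$ otherwise.
   - Each awake agent sets $z_{i,a}\leftarrow z_{i,a}-\sum_{j\in N(i)}f_{ij}(a,p_j)$ for every $a$.
3. Each agent outputs $x_i=\arg\max_a z_{i,a}$.

---

Given values $y$ of the lower-ranked neighbors of $i$, define
$$c_i^y(a)=\sum_{j\in N(i):\,\rho(j)<\rho(i)}f_{ij}(a,y_j)+\sum_{j\in N(i):\,\rho(j)\ge\rho(i)}f_{ij}(a,u).$$
The *greedy gain* of $i$ is
$$\gamma_i=\min_y\Big(\langle c_i^y,u\rangle-\min_a c_i^y(a)\Big)\ge0.$$
If adjacent ranks differ, freezing each agent at its greedy choice clearly lowers the cost of the uniform profile by at least $\sum_i\gamma_i$. We show that DMW-Late does almost as well, although no agent is frozen.

An agent is *tied* if it has a neighbor of the same rank. Agent $i$ is *$\xi$-generic* if the following hold.

- **(G1)** For all $j\in N(i)$, $a\ne a'$, and $b\ne b'$, we have $|f_{ij}(a,b)-f_{ij}(a',b)-f_{ij}(a,b')+f_{ij}(a',b')|\ge\xi$.
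- **(G2)** For every $y\in([d]\cup\{u\})^{N(i)}$, the $d$ numbers $\sum_j f_{ij}(a,y_j)$ differ pairwise by at least $\xi$.

**Theorem 3.** *Let $\epsilon,\xi\in(0,1]$. There is a value of $R$, depending only on $k,\Delta,d,1/\epsilon,1/\xi$ and polynomial in them, with the following property. On every ranked instance with $b_1$ tied agents and $b_2$ agents that are not $\xi$-generic, Algorithm 1 satisfies*
$$\mathbf E f(x)\le f(u,\dots,u)-\sum_i\gamma_i+\epsilon n+2\Delta b_1+12k\Delta^3b_2 .$$

### Descent and Instability

We first record a standard descent inequality.

**Lemma 4.** *If a step within a phase takes $p$ to $p'$, then $f(p')\le f(p)-\frac1{2\eta}\sum_i\|p_i'-p_i\|_1^2$.*

*Proof.* Let $v_i=p_i'-p_i$, and let $c_i$ be the cost vector of $i$ against $p$. Then
$$f(p')-f(p)=\sum_i\langle c_i,v_i\rangle+\sum_{ij\in E}f_{ij}(v_i,v_j).$$
By the update rule and Pinsker's inequality,
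$$\eta\langle c_i,v_i\rangle=-\mathrm{KL}(p_i'\|p_i)-\mathrm{KL}(p_i\|p_i')\le-\|v_i\|_1^2 .$$
The sum over edges is at most $\frac\Delta2\sum_i\|v_i\|_1^2$, and $\Delta\le1/\eta$. □

Consider phase $s$, and let $z\in\mathbb R^N$ collect the scores of the awake agents, so $N\le nd$. A step is the map
$$\Psi(z)=z+Ap(z)-c_0,$$
where $c_0$ is the constant contribution of the sleeping agents. The symmetric matrix $A$ has block $-f_{ij}$ for each ordered pair of adjacent awake agents, and zero blocks elsewhere. In particular, $\|A\|\le\Delta d$.

The derivative of $p(z)$ is the block diagonal matrix $D$ with blocks $\eta(\operatorname{diag}p_i-p_ip_i^\top)$, and $0\preceq D\preceq\eta I$. The matrix $B=D^{1/2}AD^{1/2}$ therefore satisfies
$$\|B\|\le\frac1{16k},\qquad\operatorname{tr}B=0. \tag{1}$$

The *extended run* of phase $s$ starts where that phase starts and takes $2R$ steps, indexed by $t=0,\dots,2R-1$. It does not depend on $\ell_s$, and the actual phase is a prefix of it. Put $T=2kR$ and $H=nd\ln(3\Delta T)$.

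**Lemma 5.** *Fix the phase lengths. The quantity $M_s=\mathbf E\sum_{t<2R}\|B_t\|_F^2$, taken along the extended run of phase $s$, is at most $H/k$.*

*Proof.* Let $z$ be the state at the start of phase $s$, and let $\mathcal H$ denote differential entropy. A smooth injective map with nonsingular derivative changes $\mathcal H$ by the expected logarithm of its absolute Jacobian determinant. We show that $z$ has high entropy and that a certain injective map increases this entropy by at least $2kM_s$.

*Entropy of $z$.* The map $\Psi$ is the identity plus a contraction, so it is injective. By (1) and $\ln(1+\lambda)\ge\lambda-\lambda^2$ for $|\lambda|\le1/2$,
$$\ln\det(I+AD)=\ln\det(I+B)\ge-\|B\|_F^2 .$$
Waking agents contribute independent Gaussian coordinates. Hence
$$\mathcal H(z)\ge\frac N2\ln(2\pi e)-\sum_{s'<s}M_{s'}. \tag{2}$$

*An injective map.* We may assume $A\ne0$. Define $Q(v)=v^\top A^\dagger v$ on the range of $A$. For $v$ in this range and any $0\preceq D\preceq\eta I$,
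$$Q(v+ADv)=Q(v)+2v^\top Dv+v^\top DADv\ge Q(v)+v^\top Dv. \tag{3}$$
This applies to tangent vectors. It also applies to the difference of two trajectories, by averaging $D$ over the segment between them.

Let $P$ be the orthogonal projection onto the span of the eigenvectors of $A$ with positive eigenvalues. Define
$$\Theta(z)=P\,\Psi^{2R}(z)+(I-P)z .$$
If two distinct points have the same image, their difference lies in the range of $P$ and so has $Q>0$. By (3), the difference after $2R$ steps still has $Q>0$. Its projection by $P$ is then nonzero, a contradiction. Thus $\Theta$ is injective.

*The Jacobian of $\Theta$.* Let the columns of $V_0$ be an orthonormal basis of the range of $P$. Put $V_{t+1}=(I+AD_t)V_t$ and $\Gamma_t=V_t^\top A^\dagger V_t$. We have $\Gamma_0\succ0$, and (3) gives $\Gamma_{t+1}\succeq\Gamma_t+V_t^\top D_tV_t$. Therefore
$$\frac{\det\Gamma_{t+1}}{\det\Gamma_t}\ge\det\big(I+D_t^{1/2}Y_tD_t^{1/2}\big),\qquad Y_t=V_t\Gamma_t^{-1}V_t^\top\succeq0 .$$

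We claim that $Y_t\succeq A$. Given $v$, write $Av=V_tc+w$ with $c=\Gamma_t^{-1}V_t^\top v$, so that $V_t^\top A^\dagger w=0$. The columns of $V_t$ span a subspace of the largest dimension on which $Q$ can be positive definite. Hence $Q(w)\le0$, and
$$v^\top Av=Q(Av)=c^\top\Gamma_tc+Q(w)\le v^\top Y_tv .$$

It follows that the ordered eigenvalues of $D_t^{1/2}Y_tD_t^{1/2}$ dominate the positive parts of the eigenvalues $\lambda$ of $B_t$. By (1),
$$\ln\frac{\det\Gamma_{t+1}}{\det\Gamma_t}\ge\frac12\sum_{\lambda>0}\lambda=\frac14\sum_\lambda|\lambda|\ge4k\|B_t\|_F^2 .$$
The Jacobian determinant of $\Theta$ is $\det U$, where $U=V_0^\top V_{2R}$. Since $Q(v)\le Q(Pv)$, we have $\Gamma_{2R}\preceq U^\top\Gamma_0U$. Thus $\ln|\det U|\ge2k\sum_t\|B_t\|_F^2$, which gives
$$\mathcal H(\Theta(z))\ge\mathcal H(z)+2kM_s. \tag{4}$$

*Conclusion.* Every score stays within $\Delta T$ of its Gaussian initial value, so $\mathbf E\|\Theta(z)\|_2^2\le2N(1+\Delta T)^2$. Gaussians maximize entropy for a given second moment, and hence $\mathcal H(\Theta(z))\le\frac N2\ln(2\pi e)+H$. With (2) and (4), we obtain $2kM_s\le H+\sum_{s'<s}M_{s'}$. The lemma follows by induction on $s$. □

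For $\Lambda\ge1$, call an awake agent *firm* if its top score exceeds all its other scores by at least $\Lambda$. Put
$$\mu=\frac{\xi}{4\Delta},\qquad \beta=\frac{68d^2\ln(3\Delta T)}{(\eta\xi\mu)^2}.$$

**Lemma 6.** *At the end of each phase, the expected number of awake agents that are not firm is at most*
$$(\Delta+1)b_2+\frac{4(1+\Delta\beta)d^2\Lambda}{\xi R}\,n .$$

*Proof.* We work with the extended run. An awake agent $i$ is *undecided* if $\max_ap_{i,a}<1-\mu$. A time is *calm* for $i$ if no awake neighbor of $i$ is undecided. At a calm time, each cost of $i$ is within $\Delta\mu=\xi/4$ of the corresponding number in (G2). Here $y$ consists of the top values of the awake neighbors and of $u$ for the sleeping ones. If $i$ is generic, its costs then differ pairwise by at least $\xi/2$, with signs determined by $y$.

We first count the pairs $(i,t)$ with $i$ generic and undecided at time $t$.

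Suppose that a neighbor $j$ is also undecided. Block $(i,j)$ of $B_t$ has squared Frobenius norm
$$\frac{\eta^2}4\,\mathbf E\big(f_{ij}(a,b)-f_{ij}(a',b)-f_{ij}(a,b')+f_{ij}(a',b')\big)^2,$$
where $a,a'\sim p_i$ and $b,b'\sim p_j$ independently. Each of $a\ne a'$ and $b\ne b'$ has probability at least $\mu$, so by (G1) this is at least $(\eta\xi\mu)^2/4$. By Lemma 5, the expected number of such pairs is at most $4H/(\eta\xi\mu)^2$.

Otherwise $t$ is calm for $i$. The two largest probabilities of $i$ are at least $\mu/d$, and the logarithm of their ratio changes by at least $\eta\xi/2$ in this step. Hence $p_i$ moves by at least $\eta\xi\mu/(8d)$ in $\ell_1$. By Lemma 4, the squared movements sum to at most $2\eta m\le n$. There are thus at most $64d^2n/(\eta\xi\mu)^2$ such pairs. The two cases together give at most $\beta n$ pairs in expectation.

Now let $j$ be an awake agent that is generic and has only generic neighbors. This excludes at most $(\Delta+1)b_2$ agents. Let $n_j$ be the number of times that are not calm for $j$, so that $\mathbf E\sum_jn_j\le\Delta\beta n$.

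The calm times of $j$ form at most $1+n_j$ intervals. Within an interval, no awake neighbor changes its top value, since a step changes a probability by a factor of at most $e^{\eta\Delta}$. Each difference $z_{j,a}-z_{j,a'}$ thus moves monotonically by at least $\xi/2$ per step. It lies in $(-\Lambda,\Lambda)$ at most $5\Lambda/\xi$ times in the interval. Consequently, $j$ fails to be firm at most $4(1+n_j)d^2\Lambda/\xi$ times in total. The phase ends at a time that is uniform over $R$ possibilities and independent of the extended run, which gives the claim. □

### A Proof of the Guarantee

*Proof of Theorem 3.* Set
$$\nu=\frac{\epsilon}{16k\Delta^2},\qquad\tau=\Big\lceil\frac{3d}{\eta\nu}\Big\rceil,\qquad\Lambda=\Delta\tau+\frac{\ln(d/\nu)}\eta .$$
Choose $R\ge\tau$ so that the bound of Lemma 6 is at most $F:=(\Delta+1)b_2+\nu n$. Since $\beta$ grows logarithmically with $R$, a polynomial value suffices.

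Let $p$ be the profile just before phase $s$, and let $p'$ be the profile after $\tau$ steps of that phase. For $\rho(j)<s$, let $y_j$ be the top value of $j$ in $p$. If $j$ is firm in $p$, it gives $y_j$ probability at least $1-\nu$ throughout these steps, because a score difference changes by at most $\Delta$ per step.

Form $q$ and $q'$ from $p$ and $p'$ by replacing the distribution of each agent $j$ of rank below $s$ with $y_j$. Both $|f(p)-f(q)|$ and $|f(p')-f(q')|$ have expectation at most $\Delta(\nu n+F)$.

Only agents of rank $s$ differ between $q$ and $q'$. For such an agent, let $e_i=\langle c_i^y,p_i'\rangle-\min_ac_i^y(a)\le\Delta$. Then
$$f(q')-f(q)\le\sum_{\rho(i)=s}(e_i-\gamma_i)+\sum_{ij\in E:\,\rho(i)=\rho(j)=s}f_{ij}(p_i'-u,p_j'-u).$$
Each term of the last sum is at most $2$. That sum and the terms $e_i$ of tied agents together contribute at most $2\Delta$ per tied agent. In expectation, at most $\Delta F$ agents have a lower-ranked neighbor that is not firm, and their terms $e_i$ contribute at most $\Delta^2F$.

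Every other agent of rank $s$ has scores $z_i=g_i-\tau\bar c$ after $\tau$ steps, where $\|\bar c-c_i^y\|_\infty\le\Delta\nu$. Since $\langle p_i',z_i\rangle\ge\max_az_{i,a}-L/\eta$,
$$e_i\le2\Delta\nu+\frac{2\|g_i\|_\infty+L/\eta}{\tau}.$$
The last fraction has expectation at most $\nu$.

By Lemma 4, the rest of the phase does not increase $f$. The expected change of $f$ in phase $s$ is therefore at most
$$-\sum_{\rho(i)=s}\gamma_i+5\Delta\nu n+3\Delta^2F,$$
plus $2\Delta$ for each tied agent of rank $s$. The final rounding adds at most $\Delta(\nu n+F)$. We finish by summing over the phases and using $(k+1)(5\Delta\nu n+3\Delta^2F)\le\epsilon n+12k\Delta^3b_2$. □

### Random Instances

We want almost every agent to have a neighbor that starts later. As in Lovász's (1975) proof of Brooks' theorem, we order agents by decreasing distance from roots.

Each agent becomes a *root* with probability $1/d$ and draws $J_i$ uniformly from $[d]$. Let $r_i$ be its distance to the nearest root, truncated at $d^2$. Set
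$$\rho(i)=(d^2-r_i)d+J_i .$$
This ranking has $k=d^3+d$ and can be computed in $d^2$ rounds.

**Corollary 7.** *Let $\Delta\ge3$, and let $G$ be connected, with maximum degree at most $\Delta$ and $n\ge d^2$. With this ranking and a suitable $R$, DMW-Late takes $d^{O(\Delta)}$ rounds, and on a random instance*
$$\mathbf Ef(x)=O\big(n(L/d)^{1/(\Delta-1)}\big).$$

*Proof.* Apply Theorem 3 with $\epsilon=1/d$ and $\xi=d^{-\Delta-7}$. We have $\mathbf Eb_1\le\Delta n/d$. Each agent has $O(d^{\Delta+2})$ differences in (G1) and (G2), and each difference has density at most $d$. Hence $\mathbf Eb_2=O(nd^{-4})$, and the error terms total $O(n/d)$ in expectation.

Let $h_i$ be the number of lower-ranked neighbors of $i$. At least $d^2$ agents lie within distance $d^2$ of $i$. So, except with probability $1/d+e^{-d}$, agent $i$ is not a root but has a root within that distance. It then has a higher-ranked neighbor, and $h_i\le\Delta-1$.

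Let $\omega_i$ be the largest deviation from $1/2$ of a row or column average of a table at $i$. Hoeffding's inequality gives $\mathbf E\omega_i=O(\sqrt{L/d})$. By Lemma 2, except with probability $d^{-2}$,
$$\gamma_i\ge h_i/2-\sigma_{h_i}-2\Delta\omega_i .$$
In the exceptional cases we use $\gamma_i\ge0$. Finally, $\mathbf Ef(u,\dots,u)=m/2$ and $\mathbf E\sum_ih_i\ge m(1-1/d)$. Substituting these bounds proves the claim, since $1/(\Delta-1)\le1/2$. □

## A Lower Bound for All Local Algorithms

In this section, we show that the exponent in Corollary 7 is optimal. The bound holds even when each agent sees a small constant fraction of the network.

**Theorem 8.** *For all $\Delta,\kappa,\epsilon,\delta>0$ there are $\alpha,c>0$ and $d_0$ such that the following holds for $d\ge d_0$. Let $G$ be $(\kappa,\epsilon)$-expanding with maximum degree at most $\Delta$, and suppose that every ball of radius $r$ has at most $\alpha n$ agents. On a random instance, the output of any $r$-round algorithm has in expectation at least $cn$ edges of cost greater than $\theta=d^{-1/\kappa-\delta}$.*

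*Proof.* We may assume $\epsilon\le\kappa/(4\Delta)$. We take $\alpha\le\epsilon$, so that $\epsilon n\ge1$ and hence $m\ge\kappa n/2$. Choose $\zeta>0$ with $(\kappa-\zeta)(1/\kappa+\delta)\ge1+\zeta$, and let $K=1+\lceil4/(\zeta\epsilon)\rceil$. Call an edge *cheap* if its cost is at most $\theta$.

Suppose that an algorithm violates the claim. By fixing its random bits, we may assume it is deterministic. We use it to build a sequence of assignments that is unlikely to exist.

*Building the sequence.* Let $f^1$ be a random instance. For $2\le s\le K$, obtain $f^s$ from $f^{s-1}$ by resampling each table independently with a fixed probability $\pi_s$. Each $f^s$ is a random instance. Let $x^s$ be the output on $f^s$, and let
$$W_s=\{i: x_i^s\notin\{x_i^1,\dots,x_i^{s-1}\}\}.$$

We choose $\pi_2,\pi_3,\dots$ in turn so that $\mathbf E|W_s|=\frac34\epsilon n$. This expectation is continuous in $\pi_s$ and vanishes at $\pi_s=0$, so it suffices to show that it is at least $\epsilon n$ at $\pi_s=1$. In that case, $f^s$ is independent of the earlier outputs. An edge with no endpoint in $W_s$ uses one of at most $K^2$ entries determined by those outputs. The expected number of cheap edges of this kind is thus at most $K^2\theta m$. For small $c$ and large $d$,
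$$\Delta\,\mathbf E|W_s|\ge m-cn-K^2\theta m\ge\kappa n/4\ge\Delta\epsilon n,$$
as required.

Next, $|W_s|$ is a sum of $n$ indicators. The histories $(f_e^1,\dots,f_e^K)$ of distinct edges are independent, and each history affects at most $2\alpha n$ indicators. In the orthogonal Efron–Stein decomposition, each nonconstant component therefore receives contributions from at most $2\alpha n$ indicators. Cauchy–Schwarz gives $\operatorname{Var}|W_s|\le2\alpha n\cdot n/4$.

Take $\alpha$ and $c$ small. By Chebyshev's and Markov's inequalities, with probability at least $1/2$, every $s\ge2$ satisfies

- **(a)** $\epsilon n/2\le|W_s|\le\epsilon n$,

and all but $\zeta\epsilon n/2$ edges are cheap for $x^s$ in $f^s$. Expansion then gives

- **(b)** a set $F_s$ of at least $(\kappa-\zeta)|W_s|$ edges, each with an endpoint in $W_s$, that are cheap for $x^s$ in $f^s$.

*Counting such sequences.* Fix assignments $x^1,\dots,x^K$ satisfying (a), and fix candidates for the sets $F_s$. An entry used by $x^s$ on $F_s$ involves a value that no earlier assignment gave to that agent. Hence all these entries occupy different table positions, and they are independent and uniform. The probability of (b) for all $s$ is at most
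$$\prod_{s\ge2}\theta^{(\kappa-\zeta)|W_s|}\le\prod_{s\ge2}d^{-(1+\zeta)|W_s|}.$$

There are $d^n$ choices of $x^1$. For each later $s$, there are at most $K^n$ ways to specify $W_s$ and the earlier values repeated outside it. There are then at most $d^{|W_s|}$ choices of new values and $2^m$ choices of $F_s$. The probability that any such sequence exists is at most
$$d^n\big(K^n2^md^{-\zeta\epsilon n/2}\big)^{K-1}\le\big((K2^\Delta)^K/d\big)^n .$$
This is less than $1/2$ for large $d$, a contradiction. □

**Corollary 9.** *For every $\Delta\ge3$ and $\delta>0$ there are $C$ and $d_0$ such that, with probability tending to one, a random $\Delta$-regular graph has the following property. For all $d\ge d_0$, every algorithm with at most $\log_{\Delta-1}n-C$ rounds satisfies $\mathbf Ef(x)\ge nd^{-1/(\Delta-1)-\delta}$ on a random instance.*

*Proof.* A ball of radius $r$ has at most $3(\Delta-1)^r$ agents. Apply Theorems 1 and 8 with $\delta/4$ in place of $\delta$, where we may assume $\delta\le1$. □

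The number of rounds is nearly best possible. By Theorem 1, another $O(\log\log n)$ rounds allow every agent to learn the entire instance and output an optimum.

## Comparison with Local Search and the Optimum

### Local Search

A *best-response algorithm* starts from an assignment $y^0$ chosen independently of the costs. Each agent keeps a list that initially contains $y_i^0$. In round $t$, every agent appends its best response to $y^{t-1}$, which is almost surely unique. An assignment $y^t$ is then selected from the lists. The selection may use any randomized rule that sees only the lists and the entries $f_{ij}(a,b)$ with both $a$ and $b$ listed. DSA and MGM have this form, since their decisions use only random bits and the gains of best responses.

**Theorem 10.** *Fix $\Delta\ge3$ and let $d$ be sufficiently large. On a random instance over any $\Delta$-regular graph, a best-response algorithm with $T\ge1$ rounds satisfies*
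$$\mathbf Ef(y^T)=\Omega\big(nd^{-1/\Delta}(TL)^{-4/\Delta}\big).$$

*Proof.* Fix the random bits. Let $\sigma=\sigma_\Delta\le1$ and $\theta=\sigma(CTL)^{-4/\Delta}$, where $C$ is a large constant. Call an agent *bad* if the conclusion of Lemma 2 fails for its full neighborhood. With probability at least $3/4$, at most $n/L$ agents are bad.

Fix an assignment $x$ and times $\tau_i\in\{0,\dots,T\}$, with $\tau_i=0$ exactly when $x_i=y_i^0$. Also fix a set $S$ of at most $n/L$ agents and a set $F$ of at least $m/2$ edges. Let $\mathcal E$ be the event that each $x_i$ is first listed at time $\tau_i$, the bad set is $S$, and every edge of $F$ costs at most $\theta$ under $x$. With $I=\{i\notin S:\tau_i\ge1\}$, we claim that
$$\Pr[\mathcal E]\le\sigma^{\Delta|I|}(\theta/\sigma)^{|F|}. \tag{5}$$

Consider a modified run $\tilde y$. Before round $\tau_i$, agent $i$ appends its best response among the values other than $x_i$. In round $\tau_i$ it appends $x_i$, and afterwards it acts normally. On $\mathcal E$, the two runs coincide.

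Give the value $x_i$ of agent $i$ the *stage* $\tau_i$, and give its other values stage zero. The stage of a table entry is the larger of the stages of its two values. The first $t$ rounds of the modified run read only entries of stage at most $t$.

On $\mathcal E$, for each $i\in I$, the $\Delta$ entries $f_{ij}(x_i,\tilde y_j^{\tau_i-1})$ are at most $\sigma$. These entries have stage $\tau_i$, and their positions are determined by earlier stages. No entry belongs to two agents $i$ and $j$, since that would require both $\tau_j<\tau_i$ and $\tau_i<\tau_j$. In addition, the $|F|$ entries used by $x$ on $F$ are at most $\theta$.

Reveal the entries stage by stage. Each constrained entry is uniform when revealed, and its position and threshold are known beforehand. An edge of $F$ either lowers a threshold from $\sigma$ to $\theta$, or adds a threshold $\theta\le\theta/\sigma$. Multiplying the thresholds proves (5).

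Given $\tau$ and $S$, there are at most $d^{|I|+|S|}\le d^{|I|}e^n$ choices of $x$. Since $1\le d\sigma^\Delta=O(L)$, the sum of (5) over all choices is at most
$$(T+1)^n\,2^{n+m}e^n(d\sigma^\Delta)^n(CTL)^{-n}\le1/4 .$$
Thus, with probability at least $1/2$, more than half of the edges of $y^T$ cost more than $\theta$. The theorem follows from $\sigma\ge d^{-1/\Delta}$. □

### The Optimum

We use the second moment method, as is customary for constraint problems with growing domains (Xu and Li 2000).

**Theorem 11.** *Fix $\Delta\ge3$ and $\epsilon,\delta>0$, and let $d$ be sufficiently large. If $G$ is $\Delta$-regular and $(\Delta-1-\delta,\epsilon)$-expanding with $n\ge d^2$, then a random instance satisfies*
$$\Omega(nd^{-2/\Delta})\le\mathbf E\min_xf(x)\le nd^{-2/\Delta+\delta}.$$

*Proof.* A fixed assignment costs at most $s$ with probability at most $s^m/m!\le(es/m)^m$. A union bound with $s=md^{-2/\Delta}/(2e)$ gives the lower bound.

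For the upper bound, let $\theta=d^{-2/(\Delta(1+\delta))}$ and $\phi=d^{-1+2/\Delta}$. Let $Z$ count the assignments whose edges all cost at most $\theta$, and let $e(W)$ count the edges inside $W$. Two uniform assignments agree on a set $W$ that contains each agent independently with probability $1/d$. Deleting the isolated vertices of $W$ gives
$$\frac{\mathbf EZ^2}{(\mathbf EZ)^2}=\mathbf E\,\theta^{-e(W)}\le\sum_Yd^{-|Y|}\theta^{-e(Y)},$$
where $Y$ ranges over the sets inducing no isolated vertex.

Since $e(Y)\le\Delta|Y|/2$, the sets with $|Y|>\epsilon n$ contribute at most $2^nd^{-\epsilon n\delta/(1+\delta)}\le1$. For the other sets, expansion gives $e(Y)\le(1+\delta)|Y|$, so the summand is at most $\phi^{|Y|}$. There are at most $n(e\Delta)^s$ connected sets of size $s$. Decomposing $Y$ into components bounds these terms in total by
$$\exp\Big(n\sum_{s\ge2}(e\Delta\phi)^s\Big)=e^{O(n\phi^2)} .$$
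Hence $\Pr[Z>0]\ge\frac12e^{-O(n\phi^2)}$.

Let $X$ be the minimum, over assignments, of the number of edges costing more than $\theta$. Changing one table changes $X$ by at most one. The bounded differences inequality gives $\Pr[X=0]\le e^{-2(\mathbf EX)^2/m}$. Therefore $\mathbf EX=O(n\phi+\sqrt n)=O(n\phi)$.

Take an assignment attaining $X$, mark one endpoint of each of these $X$ edges, and move the marked agents to best responses one at a time. Charge each edge at a marked agent to the endpoint that moved last. By Lemma 2, the expected final cost is at most
$$m\theta+\sigma_\Delta\,\mathbf EX+\Delta nd^{-2}.$$
Since $\Delta\ge3$, we have $\sigma_\Delta\phi=O(L^{1/\Delta}d^{-2/\Delta})$. The total is thus at most $nd^{-2/\Delta+\delta}$ for large $d$. □

## Conclusions

For uniformly random costs on random $\Delta$-regular graphs with $\Delta\ge3$, we showed that the best cost per agent achievable by local algorithms is $d^{-1/(\Delta-1)+o(1)}$. Multiplicative weights with late starts attains this exponent, because a distribution lets an agent postpone constraining its neighbors. The optimum is polynomially smaller, and the cost of $d^{o(1)}$ rounds of DSA or MGM is polynomially larger.

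The bounds are asymptotic in $d$, and we did not optimize the number of rounds. It remains open to determine the exponent of DMW-Game with a simultaneous start, to extend Theorem 10 to arbitrarily long runs of DSA and MGM, and to find the best local exponent on irregular random networks.
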